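# REMOVING DEGENERACY BY SLACK VARIABLES: A p-th ORDER MANGASARIAN–FROMOVITZ CONDITION FOR POLYNOMIAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when slack variables can turn polynomial inequality constraints into equality constraints that satisfy the linear independence constraint qualification (LICQ) everywhere and create no new local minimizers, whatever the objective. Suppose that the feasible set is the closure of its interior. We prove that such a polynomial reformulation, covering a given compact set of feasible points, exists if and only if each of these points satisfies a p-th order Mangasarian–Fromovitz condition for some p. The condition asks for polynomial arcs that enter the interior and persist when their initial point moves. At a nonisolated p-regular point in dimension at least two, it holds exactly when the cone defined by the leading terms of the constraints stays connected after its vertex is removed. We also prove that, with no constraint qualification, every feasible point has a 2-regular polynomial reformulation that preserves local minimality at that point. These are existence theorems, with no bound on the number of slack variables.

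**Keywords:** slack variables, constraint qualifications, degeneracy, p-regularity, optimality conditions, semialgebraic sets

**AMS Subject Classification:** 90C46, 90C30, 14P10.

## 1. Introduction

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_1(x)\ge0,\dots,g_m(x)\ge0,\tag{1}$$

where the $g_i$ are polynomials, and we denote its feasible set by $X$. The LICQ requires the active gradients at a feasible point $x^*$ to be linearly independent. The Mangasarian–Fromovitz constraint qualification (MFCQ) requires a vector $\nu$ with $g_i'(x^*)\nu>0$ for all active $i$. Without them the Karush–Kuhn–Tucker conditions can fail.

Brezhneva and Tret'yakov [6] treat degenerate problems by passing to the equations $g_i(x)=s_i^p$, with $p$ even, and applying the p-regularity theory [16]. This passage preserves local minimizers [6, Lemma 2.10]. Under the MFCQ, the equations with squared slacks are 2-regular along some vector [6, Theorem 5.1]. They are regular, however, only under the LICQ, and the higher-order regularity needed in [6] remains an assumption on the problem.

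The *goal of this paper* is to determine how much degeneracy can be removed if arbitrary polynomial slack equations are allowed. For example, the degenerate constraints $x_1^3\pm x_2\ge0$ can be eliminated by the substitution

$$x_1=s_1^2+s_2^2,\qquad x_2=(s_1^2-s_2^2)(s_1^2+s_2^2)^2,$$

which creates no new local minimizers. We will see that no regular reformulation with this property exists for the constraints $x_1^4\le x_2\le3x_1^4$, the opening example of [6].

Our main result, Theorem 2.3, separates the two situations for every feasible set that is the closure of its interior. The MFCQ provides segments $x+t\nu$ that enter the interior from all nearby feasible points. We replace the segments by arcs $x+th_1+\dots+t^ph_p$. We prove that a stable family of such arcs is necessary and sufficient for a regular reformulation without new local minimizers.

The paper is organized as follows. Section 2 contains the definitions, the main theorem and auxiliary results. Section 3 proves sufficiency. Section 4 proves necessity and derives optimality conditions. Section 5 treats problems satisfying the MFCQ and p-regular problems, and shows that 2-regularity at a given point can always be achieved. Examples are given in Section 6, and earlier work is discussed in Section 7.

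**Notation.** Except in Corollary 5.1 and Theorem 5.2, where the $g_i$ appear, $X$ may be any closed semialgebraic subset of $\mathbb R^n$. Openness of a map into $X$ refers to the relative topology of $X$. We write $B(x,r)$ for a closed ball and $C$ for constants that may change from line to line. A *Nash* map is an analytic semialgebraic map. A *variety* is a nonsingular real algebraic variety of pure dimension, realized as a closed algebraic subset of a Euclidean space.

## 2. Slack reformulations and the p-th order MFCQ

### 2.1. Main definitions and the main theorem

**Definition 2.1.** A *slack reformulation* of $X$ is a polynomial map $F(x,s)$ such that the projection $(x,s)\mapsto x$ sends $F^{-1}(0)$ into $X$. It *covers* a set $K$ if the image contains $K$. It is *regular* if $F'$ is surjective at every point of $F^{-1}(0)$. It is *exact* if the projection $F^{-1}(0)\to X$ is open.

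Regularity is the LICQ for the problem of minimizing $f(x)$ subject to $F(x,s)=0$. By [14, Theorem 2.3], a regular reformulation is exact if and only if, for every continuous $f$, all local minimizers of this problem project to local minimizers on $X$.

Let $\mathcal P_p$ be the space of polynomial maps $\gamma:\mathbb R\to\mathbb R^n$ of degree at most $p$. We call $\gamma$ an *interior arc* if $\gamma(t)\in\operatorname{int}X$ for $0<t\le1$.

**Definition 2.2 (p-th order MFCQ).** The condition $\mathrm{MFCQ}_p$ holds at $x^*\in X$ if there is a semialgebraic set $\mathcal J\subset\mathcal P_p$ of interior arcs such that the map $\mathcal J\to X$, $\gamma\mapsto\gamma(0)$, is open and has $x^*$ in its image.

Thus each arc of $\mathcal J$ can be slightly perturbed, within $\mathcal J$, so as to start at any sufficiently close feasible point.

**Theorem 2.3 (Removal of degeneracy).** *Let $X$ be the closure of its interior, and let $K\subset X$ be nonempty and compact. The following are equivalent.*

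*(a) $X$ has a regular exact slack reformulation that covers $K$.*

*(b) At each point of $K$, $\mathrm{MFCQ}_p$ holds for some $p$.*

*(c) There are a polynomial map $\varphi:\mathbb R^N\to\mathbb R^n$ and polynomials $d_1,d_2$ such that $\varphi$ restricts to an open map from $D=\{d_1>0,\ d_2>0\}$ into $X$, and $K\subset\varphi(D)$.*

*The implications (b)⇒(c)⇒(a) hold for every closed semialgebraic $X$.*

If $X$ is compact, one may take $K=X$.

### 2.2. Results from real algebraic geometry

We use the following standard facts about semialgebraic sets [5, Chapters 2 and 9]: choice, generic continuity, curve selection, triangulation, Sard's theorem, the Tietze extension theorem, and the inequality $\dim(\bar S\setminus S)<\dim S$. We also use two further statements.

**(G) Growth.** A semialgebraic function of one variable has Puiseux expansions at $0+$ and $+\infty$, and its leading exponents stay bounded in a semialgebraic family. This has three consequences.

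- A positive continuous semialgebraic function on $(0,1]$ is at least $ct^k$ for some $c>0$ and $k$.
- A locally bounded semialgebraic function on a closed semialgebraic set is dominated by a polynomial.
- If $\omega$ is continuous and semialgebraic on a compact set, then a locally bounded semialgebraic function on $\{\omega>0\}$ is dominated by some $C\omega^{-j}$.

**(H) Resolution [12, 3].** A real algebraic set admits a proper regular map from a variety that is an isomorphism over its nonsingular locus and under which the preimage of any Zariski dense open subset is dense. A nonzero ideal on an irreducible variety becomes locally monomial after finitely many blowings-up with nonsingular centers.

### 2.3. Auxiliary results

**Lemma 2.4.** *Let $D\subset\mathbb R^N$ be open, and let $\varphi:D\to X$ be open, continuous and semialgebraic. If $T$ is a semialgebraic subset of the closure of $\operatorname{int}X$, then $\operatorname{codim}\varphi^{-1}(T)\ge\operatorname{codim}T$.*

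*Proof.* It suffices to show that $\dim\varphi^{-1}(x)\le N-n$ for $x\in T$. The points whose fibers have larger dimension form a set of dimension less than $n$. Choose a semialgebraic curve in $\operatorname{int}X\setminus\{x\}$ that avoids this set and tends to $x$. Its preimage $E$ has dimension at most $N-n+1$. By openness, $\varphi^{-1}(x)\subset\bar E\setminus E$. ∎

**Lemma 2.5.** *For a compact semialgebraic set $\Delta$ there are continuous functions $z_1,\dots,z_r$ on $\Delta$ and a polynomial $Q(u,z)\ge0$ such that $\{Q\le1\}$ is compact and*

$$Q^{-1}(0)=\{(u,\pm z_1(u),\dots,\pm z_r(u)):u\in\Delta\},$$

*with all choices of signs.*

*Proof.* By the finiteness theorem [5, Theorem 2.7.2], $\Delta=\{\max_i\min_jq_{ij}\ge0\}$ with polynomials $q_{ij}$. Express the maxima and minima through absolute values. Successively replace each $|w|$ by $z^2$, where $z$ is a new variable subject to $z^4=w^2$. Write the remaining inequality as an equation with a squared slack, and add an equation $|u|^2+z_r^2=R$ with $R$ large. Let $Q$ be the sum of the squared residuals. ∎

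The next lemma extracts a compact family from an open map whose domain need not be locally compact.

**Lemma 2.6.** *Let $U$ be a bounded, relatively open, semialgebraic subset of $X$. Let $G\subset U\times\mathbb R^l$ be a bounded semialgebraic set whose projection to $U$ is open and onto, and let $K\subset U$ be compact. Then there are a compact semialgebraic set $Y$, a continuous semialgebraic map $Y\to G$, and a relatively open semialgebraic set $Y^\circ\subset Y$ such that the induced map $Y^\circ\to X$ is open and its image contains $K$.*

*Proof.* For an open set $U'\subset U$, call a semialgebraic set $Y\subset G\times(0,1)^d$ a *selection over $U'$* if its projection to $U'\times(0,1)^d$ is proper and onto, and its projection to $U'$ is open. We may always increase $d$.

It suffices to find a selection over $U$. Indeed, take a relatively open semialgebraic $U'\supset K$ with compact closure in $U$. The parts of the selection over $U'\times(\frac14,\frac34)^d$ and over the closure of this set then serve as $Y^\circ$ and $Y$.

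Selections $Y_1,Y_2$ over $U_1,U_2$ give a selection over $U_1\cup U_2$. Choose a continuous semialgebraic $\chi:U_1\cup U_2\to[0,1]$ that equals $1$ off $U_1$ and $0$ off $U_2$. Add a coordinate $w\in(0,1)$, and take

$$\{(y,w):y\in Y_1,\ \chi(x)\le w\}\cup\{(y,w):y\in Y_2,\ \chi(x)\ge w\},$$

where $x$ is the projection of $y$. Properness and surjectivity are clear. Openness follows by changing $w$ by the same amount as $\chi(x)$.

We now prove, by descending induction on $j$ and for all pairs $(U,G)$ at once, that there is a selection over $U\setminus Z$ for some relatively closed semialgebraic $Z$ with $\dim Z<j$. This is trivial for $j=n+1$, and $j=0$ is the desired statement.

Suppose it holds for $j+1$, and take a selection over $U_1=U\setminus Z$ with $\dim Z\le j$. Choose a relatively open $S\subset Z$ with $\dim(Z\setminus S)<j$ and a continuous semialgebraic $\zeta$ on $S$ whose graph lies in $G$. Extend $\zeta$ continuously to $U_1\cup S$, and put $\eta(x)=\operatorname{dist}(\zeta(x),G_x)$, where $G_x$ is the fiber of $G$. By openness, $\eta(x)\to0$ as $x$ tends to a point of $S$.

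For $x\in U_1$ put

$$\rho(x)=\tfrac12\operatorname{dist}(x,X\setminus U_1),\qquad\bar\eta(x)=\rho(x)+\sup\{\eta(x'):x'\in X,\ |x'-x|<\rho(x)\}.$$

The function $\bar\eta$ is lower semicontinuous, exceeds $\eta$, and tends to zero at the points of $S$. Hence

$$G'=\{(x,y)\in G:x\in U_1,\ |y-\zeta(x)|<\bar\eta(x)\}$$

is open in $G$ and projects onto $U_1$. By induction, $G'$ has a selection $Y'$ over $U_1\setminus Z'$, with $\dim Z'\le j$.

Put $U_2=(U_1\cup S)\setminus\overline{Z'}$, and add to $Y'$ the points $(x,\zeta(x),v)$ with $x\in S\cap U_2$ and $v\in(0,1)^d$. The result is a selection over $U_2$: properness and openness at the added points hold because $\bar\eta\to0$ there and $Y'$ has a point over every $(x,v)$ with $x\in U_1\setminus Z'$. Finally,

$$U\setminus(U_1\cup U_2)=(Z\setminus S)\cup(S\cap\overline{Z'})$$

has dimension less than $j$. ∎

## 3. Construction of the slack variables

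Fix a nonempty compact semialgebraic set $\Gamma\subset\mathcal P_p$ of interior arcs, and put $\|\gamma\|=\max_{[0,1]}|\gamma(t)|$. By (G), there are $c\in(0,1]$ and $k\ge1$ such that $B(\gamma(t),ct^k)\subset X$ for $\gamma\in\Gamma$ and $t\in[0,1]$. With $R_0=\max_\Gamma\|\gamma\|$, define the compact semialgebraic sets

$$\mathcal C_l=\{\gamma\in\mathcal P_p:\ \|\gamma\|\le R_0+l,\ \ B(\gamma(t),2^{-l}ct^k)\subset X\text{ for }t\in[0,1]\}.$$

Then $\Gamma\subset\mathcal C_0\subset\mathcal C_1\subset\cdots$.

Define the polynomial map $T(\gamma,\theta)(t)=\gamma(\theta+(1-\theta)t)$. It satisfies $T(\gamma,0)=\gamma$. Since $\theta+(1-\theta)t\ge\max(\theta,t)$, we have, with distances measured in $\|\cdot\|$,

$$0\le\theta\le1,\quad\operatorname{dist}(\gamma,\mathcal C_l)\le2^{-l-1}c\,\theta^k\quad\Longrightarrow\quad T(\gamma,\theta)\in\mathcal C_{l+1}.\tag{2}$$

Thus a shift of time repairs any error of order $\theta^k$. The main step of the construction is the following.

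**Proposition 3.1.** *There are an index $l$, a polynomial map $\psi:\mathbb R^N\to\mathcal P_p$, an open set $\Omega$ with $\psi(\Omega)\subset\mathcal C_l$, and a continuous semialgebraic map $\sigma:\Gamma\to\Omega$ with $\psi\circ\sigma=\mathrm{id}$.*

### 3.1. Approximation with bounded degree

The point of the next lemma is that the degrees depend on $k$ only.

**Lemma 3.2.** *Let $M\subset\mathbb R^\nu$ and $A$ be varieties, and let $\beta:M\to A$ and $H:M\to\mathbb R^d$ be polynomial maps. Let $M^\circ$ be the set where $\beta$ is a submersion. There are a continuous semialgebraic map $\iota:M^\circ\to\mathbb R^L$ and polynomial maps $r(a,w)$ and $H^\sharp(a,w)$, of degrees at most $2$ and $4k$ in $w$, with the following properties.*

*(i) For $m\in M^\circ$, $\ r(\beta(m),\iota(m))=0$ and $H^\sharp(\beta(m),\iota(m))=H(m)$.*

*(ii) Each zero of $r$ in $A\times\mathbb R^L$ has a neighborhood in which, for every $(a,w)$, some $m\in\beta^{-1}(a)$ satisfies*

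$$|H^\sharp(a,w)-H(m)|\le C|r(a,w)|^{2k}.$$

*Proof.* If $M^\circ$ is empty, take $r=1$ and $H^\sharp=0$. Otherwise we first ignore the degrees and then reduce them.

*Step 1.* Let the components of $G^0$ generate the ideal of $M$. Put $G(a,y)=(G^0(y),\beta(y)-a)$ and $J(y)=\partial G/\partial y$. On $M$ the rank of $J$ is at most $\nu-\dim M+\dim A$, with equality exactly on $M^\circ$. Let $\Sigma(y)$ be the sum of the squares of the minors of this size. For $m_0\in M^\circ$ and $(a,y)\in A\times\mathbb R^\nu$ near $(\beta(m_0),m_0)$, the implicit function theorem gives

$$\operatorname{dist}(y,\beta^{-1}(a))\le C|G(a,y)|.\tag{3}$$

Introduce a matrix variable $B$ and a scalar variable $b$. Write $z=(y,B,b)$, and put

$$\hat G(a,z)=\big(G(a,y),\ J(y)BJ(y)-J(y),\ b\Sigma(y)-1\big).$$

Every zero of $\hat G$ has $y\in M^\circ$. Conversely, $z(m)=(m,J(m)^+,1/\Sigma(m))$ satisfies $\hat G(\beta(m),z(m))=0$ for $m\in M^\circ$. It is continuous, because the pseudoinverse $J^+$ is continuous on matrices of constant rank.

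Define polynomials by $y_1=y$ and $y_{i+1}=y_i-BG(a,y_i)$. We claim that near a zero of $\hat G$, with $\rho=|\hat G(a,z)|$,

$$G(a,y_i)=O(\rho^i),\qquad y_i-y=O(\rho).$$

Assume this for $i$. By (3), choose $m_i\in\beta^{-1}(a)$ with $y_i-m_i=O(\rho^i)$. With $J=J(y)$ we have $G(a,y_i)=J(y_i-m_i)+O(\rho^{i+1})$. Therefore

$$G(a,y_{i+1})=G(a,y_i)-JBG(a,y_i)+O(\rho^{i+1})=(J-JBJ)(y_i-m_i)+O(\rho^{i+1})=O(\rho^{i+1}),$$

which proves the claim. Hence $\hat H(a,z)=H(y_{2k})$ differs from $H(m_{2k})$ by $O(\rho^{2k})$.

*Step 2.* Introduce a variable $w_\alpha$ for each nonconstant monomial $z^\alpha$, up to the largest degree occurring in $\hat G$ and $\hat H$. Identify $z$ with the variables of degree one, and put $w_0=1$. For $|\alpha|\ge2$ fix an index $i$ with $\alpha_i>0$, and put $r_\alpha=w_\alpha-z_iw_{\alpha-e_i}$. Telescoping gives

$$z^\alpha=w_\alpha-\sum_{\alpha'}z^{\alpha-\alpha'}r_{\alpha'},\tag{4}$$

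where $\alpha'$ runs through the terms of degree at least two in the chain $\alpha,\alpha-e_i,\dots$.

Substitute (4) repeatedly into its own right-hand side. This expresses $z^\alpha$ as a polynomial in $w$ of degree at most $4k-1$, plus an error that is locally $O(\max_{\alpha'}|r_{\alpha'}|^{2k})$. Replace the monomials of $\hat H$ by these polynomials to obtain $H^\sharp$.

Let $r$ consist of all the $r_\alpha$, together with $\hat G$ in which each $z^\alpha$ is replaced by $w_\alpha$. By (4), locally $|\hat G|\le C|r|$, so (ii) follows from Step 1. Property (i) holds with $\iota(m)=(z(m)^\alpha)_\alpha$. ∎

### 3.2. Extension over a cell

A *chart* over $\Gamma'\subset\Gamma$ consists of a variety $V$, a regular map $\psi:V\to\mathcal C_l$ for some $l$, and a continuous semialgebraic map $\sigma:\Gamma'\to V$ with $\psi\circ\sigma=\mathrm{id}$.

**Lemma 3.3.** *Let $Z\subset\Gamma$ be closed and semialgebraic, and suppose there is a chart over $\Gamma\setminus Z$. Let $S$ be open in $Z$ and semialgebraically homeomorphic to $\mathbb R^j$. Suppose there are a variety $A$ of dimension $j$, a polynomial map $\pi:A\to\Gamma$, and a continuous semialgebraic map $\kappa:S\to A$ with $\pi\circ\kappa=\mathrm{id}$.*

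*Then there is a chart over $(\Gamma\setminus Z)\cup S^\circ$, where $S^\circ$ is open in $S$ and $\dim(S\setminus S^\circ)<j$. It is induced by a polynomial map $\psi_1$ on a set $\{\theta<1\}\subset A\times\mathbb R^{N}$, with $\theta$ a polynomial.*

*Proof.* Let $(V,\psi,\sigma)$ be the given chart. Put $\mu=4k$ and $e=2k(\mu+1)$.

*Step 1: a proper family.* With $|\cdot|$ a Euclidean norm on $\mathcal P_p$, consider

$$V'=\{(u,a,\varepsilon)\in V\times A\times\mathbb R:\ \varepsilon^{2e}=|\psi(u)-\pi(a)|^2\ne0\}.$$

This is a variety, its projection to $A$ is a submersion, and $\xi=(\psi(u)-\pi(a))/\varepsilon^e$ is regular on it. Place $V$ in a real projective space, take the Zariski closure of the graph of $\xi$, and apply (H). We obtain a variety $M$ containing $V'$ as a dense open subset, on which $\varepsilon$, $\xi$ and the projection $\beta:M\to A$ are regular. We include these functions among the coordinates of $M$. By density,

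$$|\xi|=1,\qquad\pi(\beta(m))+\varepsilon(m)^e\xi(m)\in\mathcal C_l\qquad(m\in M).\tag{5}$$

In particular, $\varepsilon$ and $\xi$ are bounded, so $\beta$ is proper. Also $V'\subset M^\circ$.

*Step 2: the polynomial formula.* Apply Lemma 3.2 to $H=(\varepsilon,\xi,\varepsilon\xi,\dots,\varepsilon^{2k-1}\xi)$. Append to $w$ one more coordinate, on which $r$ and $H^\sharp$ do not depend. Define numbers $c_i$ by

$$E(\tau,\varepsilon)=\sum_{i<2k}\binom ei\tau^{e-i}(\varepsilon-\tau)^i=\sum_{i<2k}c_i\tau^{e-i}\varepsilon^i.$$

With new scalar variables $\Lambda$ and $\tau$, put

$$R=|r(a,w)|^2+(\varepsilon^\sharp(a,w)-\tau)^2+(|w|^2-\Lambda)^2,$$

$$P=\tau^{2\mu}R,\qquad\Psi=\sum_{i<2k}c_i\tau^{e-i}(\varepsilon^i\xi)^\sharp(a,w).$$

Now substitute $w=v/\tau$. By the degree bounds, $P$ and $\Psi$ become polynomials in $(a,\Lambda,\tau,v)$. Both vanish when $\tau=0$ and $v=0$, and $P\ge0$.

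*Step 3: the error estimate.* We claim that, for $(a,\Lambda,\tau)$ in a compact subset of $A\times\mathbb R^2$,

$$\operatorname{dist}(\pi(a)+\Psi,\mathcal C_l)\le CP^k.\tag{6}$$

By continuity we may assume $\tau\ne0$. Note that $P^k=|\tau|^{e-2k}R^k$. The set where $R\le1$ is compact in the variables $(a,\Lambda,\tau,w)$. Hence there is $\delta\in(0,1)$ such that Lemma 3.2(ii) applies, with one constant, whenever $R<\delta$.

Suppose $R\ge\delta$. Since $|w|^2\le\Lambda+R^{1/2}$, we have $|H^\sharp|\le C(1+|w|)^{4k}\le CR^k$. Thus $|\Psi|\le CP^k$, and (6) follows from $\pi(a)\in\mathcal C_l$.

Suppose $R<\delta$. Take $m$ from Lemma 3.2(ii), and write $\varepsilon=\varepsilon(m)$, $\xi=\xi(m)$. Then

$$|\varepsilon-\tau|\le CR^{1/2},\qquad|\Psi-E(\tau,\varepsilon)\xi|\le CP^k.$$

If $|\varepsilon-\tau|\le|\tau|$, the binomial formula gives

$$|E(\tau,\varepsilon)-\varepsilon^e|\le2^e|\tau|^{e-2k}|\varepsilon-\tau|^{2k}\le CP^k,$$

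and (6) follows from (5). If $|\varepsilon-\tau|>|\tau|$, the same bound holds for $|E(\tau,\varepsilon)|$ itself, and (6) follows from $\pi(a)\in\mathcal C_l$. This proves the claim.

By (6) and (G), there is a polynomial $P_1\ge0$ such that $\theta=P_1P$ satisfies

$$\operatorname{dist}(\pi(a)+\Psi,\mathcal C_l)\le2^{-l-1}c\,\theta^k$$

for all $a\in A$ and all $\Lambda,\tau,v$. By (2), the polynomial map $\psi_1=T(\pi(a)+\Psi,\theta)$ sends $\{\theta<1\}$ into $\mathcal C_{l+1}$.

*Step 4: the section.* The set $S$ is closed in $(\Gamma\setminus Z)\cup S$. By the Tietze theorem, the latter set retracts semialgebraically onto $S\cong\mathbb R^j$. Let $a(\gamma)$ be this retraction followed by $\kappa$.

Let $S^\circ$ consist of those $\gamma\in S$ for which $\kappa(\gamma)$ is a regular value of $\beta$. By properness and Sard's theorem, $S^\circ$ is open in $S$ and $\dim(S\setminus S^\circ)<j$.

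Put $\tau(\gamma)=|\gamma-\pi(a(\gamma))|^{1/e}$. This function vanishes on $S$. It is positive on $\Gamma\setminus Z$, where we can therefore define

$$m(\gamma)=(\sigma(\gamma),a(\gamma),\tau(\gamma))\in V'.$$

If $\gamma$ is near a point of $S^\circ$, then $a(\gamma)$ lies in a compact set of regular values, so $m(\gamma)$ lies in a compact subset of $M^\circ$. Hence $|\iota(m(\gamma))|^2$ is bounded near every point of $(\Gamma\setminus Z)\cup S^\circ$. By (G), it is dominated by a continuous semialgebraic function $\Lambda(\gamma)$ on this set.

Put $v(\gamma)=0$ on $S^\circ$, and on $\Gamma\setminus Z$ put

$$v(\gamma)=\tau(\gamma)\Big(\iota(m(\gamma)),\ \sqrt{\Lambda(\gamma)-|\iota(m(\gamma))|^2}\Big).$$

Since $|v|=\tau\sqrt\Lambda$, the map $\sigma_1=(a,\Lambda,\tau,v)$ is continuous.

On $\Gamma\setminus Z$, Lemma 3.2(i) gives $R=0$ and $\Psi=\tau^e\xi(m(\gamma))=\gamma-\pi(a)$. On $S^\circ$ we have $P=0$, $\Psi=0$ and $\pi(a)=\gamma$. In both cases $\theta=0$ and $\psi_1(\sigma_1(\gamma))=\gamma$. Passing to the variety defined by $s^2(1-\theta)=1$, with $s=1$ along the section, gives the chart. ∎

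*Proof of Proposition 3.1.* Start with $Z=\Gamma$ and with $V$ a point, mapped to any element of $\Gamma$.

Suppose we have a chart over $\Gamma\setminus Z$ with $\dim Z=j$. Outside a set of smaller dimension, $Z$ is a finite union of sets

$$\{\gamma\in A_0:q_1(\gamma)>0,\dots,q_r(\gamma)>0\},$$

where $A_0$ is a Zariski open subset of the nonsingular locus of a $j$-dimensional algebraic set. Each such set is the image of the $j$-dimensional variety

$$A=\{(\gamma,s):\gamma\in A_0,\ s_i^2q_i(\gamma)=1\text{ for all }i\},$$

and positive square roots give a continuous section.

Triangulate $Z$ compatibly with these sets, and apply Lemma 3.3 to the open $j$-simplices one after another. This lowers the dimension of $Z$. After finitely many steps we have a chart over $\Gamma$.

Apply the lemma once more, with $Z=S$ a single point and $A$ a point. The set $\Omega=\{\theta<1\}$ is then open in a Euclidean space, as required. ∎

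### 3.3. Proof of (b)⇒(c)⇒(a)

Assume (b). Take the union of finitely many bounded, relatively open parts of the families in Definition 2.2. This gives one bounded family $\mathcal J$, of some degree $p$, whose initial points cover $K$. Lemma 2.6 then gives a continuous semialgebraic family of interior arcs $\gamma_y$, $y\in Y$, with $Y$ compact. The map $y\mapsto\gamma_y(0)$ is open on $Y^\circ$, and the image of $Y^\circ$ contains $K$.

Choose a continuous semialgebraic $\chi\ge0$ on $Y$ with $Y^\circ=\{\chi>0\}$. Apply Proposition 3.1 to $\Gamma=\{\gamma_y:y\in Y\}$, and then Lemma 2.5 to

$$\Delta=\{(\sigma(\gamma_y),y,\chi(y)):y\in Y\}.$$

Write the points of the ambient space of $\Delta$ as $u=(u',u'',u_0)$. Choose $\delta\in(0,1)$ so small that $\sqrt\delta<2^{-l}c$ and that $Q(u,z)<\delta$ implies $u'\in\Omega$. With $b\in\mathbb R^n$, define

$$\varphi(u,z,b)=\psi(u')\big(Q(u,z)\big)+Q(u,z)^kb,\qquad D=\{Q(u,z)+|b|^2<\delta,\ u_0>0\}.$$

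The first term of $\varphi$ is the arc $\psi(u')$ evaluated at time $Q(u,z)$. The map $\varphi$ is polynomial, and $\varphi(D)\subset X$ by the definition of $\mathcal C_l$.

At a point of $D$ with $Q>0$, the derivative $\partial\varphi/\partial b$ is invertible, so $\varphi$ is open there. A point with $Q=0$ lies on one of the continuous branches in Lemma 2.5, parametrized by $y\in Y^\circ$. Along this branch, with $b$ fixed, $\varphi=\gamma_y(0)$. Hence $\varphi$ is open at that point too, and $K\subset\varphi(D)$. This proves (c).

Given (c), the equations

$$x-\varphi(s)=0,\qquad t_1^2d_1(s)=1,\qquad t_2^2d_2(s)=1$$

form a regular exact slack reformulation covering $K$. ∎

## 4. Necessity and optimality conditions

### 4.1. Proof of (a)⇒(b)

Let $x^*\in K$. The implicit function theorem gives an open Nash map $\varphi$ from a neighborhood of $0\in\mathbb R^N$ into $X$, with $\varphi(0)=x^*$. Images of segments under $\varphi$ are feasible arcs, but they may touch $\partial X$. We first remove all contacts outside a set of codimension two.

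Choose a nonzero squarefree polynomial $g$ vanishing on $\partial X$. Since $X$ is the closure of its interior, there is a closed semialgebraic set $\Sigma\subset\partial X$ of codimension at least two such that, near each point of $\partial X\setminus\Sigma$, we have $g'\ne0$ and $X$ coincides with $\{g\ge0\}$ or with $\{g\le0\}$.

The germ $g\circ\varphi$ is nonzero, because $\varphi$ is open. In the factorial ring of Nash germs, write $g\circ\varphi=a^2b$ with $b$ squarefree. Work on a closed ball $B(0,2r)$ near which this factorization holds and the set $\{b=0,\ b'=0\}$ has codimension at least two. By Lemma 2.4,

$$Z=\varphi^{-1}(\Sigma)\cup\{b=0,\ b'=0\}$$

has codimension at least two. Let $\omega\ge0$ be a polynomial whose zero set is the Zariski closure of $Z$.

Suppose that $\omega(u)>0$ and $\varphi(u)\in\partial X$. Then $g\circ\varphi$ does not change sign near $u$. Consequently $b(u)\ne0$, since otherwise $b'(u)\ne0$ and $a^2b$ would change sign. Moreover, the sign of $b(u)$ is the sign that $g$ takes on $X$ near $\varphi(u)$. Thus

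$$\eta(u)=b(u)\nabla g(\varphi(u))$$

points strictly into $X$ at $\varphi(u)$.

It follows that $\varphi(u)+\epsilon\eta(u)\in\operatorname{int}X$ for all small $\epsilon>0$, locally uniformly on $\{\omega>0\}$. By (G), there are $c_0>0$ and $j$ such that the Nash map

$$\Phi(u,t)=\varphi(u)+tc_0\,\omega(u)^j\eta(u)$$

takes values in $\operatorname{int}X$ whenever $\omega(u)>0$ and $0<t\le1$.

Now put

$$G=\{(\varphi(u),u,w):\ |u|<r,\ |w|<r,\ \ \omega(u+tw)>0\text{ for }0<t\le1\}.$$

For fixed $u$, the excluded vectors $w$ lie in a cone over a set of codimension at least two, so they are nowhere dense. Hence the projection of $G$ to $X$ is open, and its image contains $x^*$.

Lemma 2.6 gives a compact family of Nash arcs $t\mapsto\Phi(u+tw,t)$, indexed by $y\in Y$. These arcs lie in $\operatorname{int}X$ for $0<t\le1$. Their initial points define an open map on $Y^\circ$ whose image contains $x^*$.

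By (G), the ball of radius $ct^p$ about the point at time $t$ lies in $X$, for some $c>0$ and $p$ independent of $y$. The Taylor polynomials of degree $p$ in $t$ differ from the arcs by at most $Ct^{p+1}$. They therefore lie in $\operatorname{int}X$ on a common interval $(0,t_0]$. Rescale time, and let $\mathcal J$ be the set of these polynomials for $y\in Y^\circ$. This set verifies $\mathrm{MFCQ}_p$ at $x^*$, and Theorem 2.3 is proved. ∎

### 4.2. Optimality conditions

The reformulation reduces optimality conditions of every order to conditions for an unconstrained problem.

**Corollary 4.1.** *Let $\varphi$ and $D$ be as in Theorem 2.3(c). There is an integer $q$ such that the following holds for every $s^*\in D$, $x^*=\varphi(s^*)$, and every function $f$ on $X$.*

*(i) The point $x^*$ is a local minimizer of $f$ on $X$ if and only if $s^*$ is a local minimizer of $f\circ\varphi$.*

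*(ii) If $j\ge1$ and $f(\varphi(s))\ge f(x^*)-o(|s-s^*|^{qj})$, then $f(x)\ge f(x^*)-o(|x-x^*|^j)$ on $X$.*

*Proof.* Statement (i) follows from continuity and openness. The function

$$\rho\mapsto\sup\{\delta\le1:X\cap B(x^*,\delta)\subset\varphi(D\cap B(s^*,\rho))\}$$

is positive and depends semialgebraically on $(s^*,\rho)$. By (G), it is at least $c(s^*)\rho^q$ for small $\rho$, with $q$ independent of $s^*$. Thus every feasible $x$ near $x^*$ equals $\varphi(s)$ for some $s$ with $|s-s^*|\le C|x-x^*|^{1/q}$. This gives (ii). ∎

## 5. The MFCQ, p-regularity and 2-regularity

### 5.1. The MFCQ and epigraphs

**Corollary 5.1.** *Suppose that each point of a compact set $K\subset X$ either satisfies the MFCQ or has a neighborhood in which $X$ is, in some linear coordinates, the epigraph of a continuous function. Then $X$ has a regular exact slack reformulation covering $K$.*

*Proof.* In both cases there is a vector $\nu$ such that $x+t\nu\in\operatorname{int}X$ for all nearby $x\in X$ and $0<t\le1$. These segments verify $\mathrm{MFCQ}_1$. ∎

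Thus, for polynomial constraints and with other slack equations, the 2-regularity in [6, Theorem 5.1] can be improved to regularity.

### 5.2. The p-regular case

Let $x^*=0$, and assume that no $g_i$ is identically zero. For an active index $i$, let $G_i$ be the lowest-degree homogeneous part of $g_i$, and let $p_i$ be its degree. Put

$$A_g=\{h:G_i(h)\ge0\text{ for all active }i\}.$$

We assume:

**(R)** For each nonzero $h\in A_g$ there is a vector $d$ such that $G_i'(h)d>0$ for all active $i$ with $G_i(h)=0$.

The p-regularity of [6, Definition 4.7], read for $h\ne0$, makes these gradients linearly independent and therefore implies (R).

**Theorem 5.2.** *Let $n\ge2$, let (R) hold, and let $A_g\ne\{0\}$. The following are equivalent:*

*(i) $X$ has a regular exact slack reformulation covering $0$;*

*(ii) $\mathrm{MFCQ}_p$ holds at $0$ for some $p$;*

*(iii) $A_g\setminus\{0\}$ is connected.*

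*Proof.* We may assume that some constraint is active. Let $L$ be the intersection of $A_g$ with the unit sphere, and let $A^\circ=\{h:G_i(h)>0\text{ for all active }i\}$. By (R), near each nonzero point $A_g$ is the epigraph of a continuous function, and $A^\circ$ is its strict epigraph. Hence $A^\circ$ is dense in $A_g$, and it is connected if $A_g\setminus\{0\}$ is. Rays in $A^\circ$ initially lie in $\operatorname{int}X$. The directions of feasible points tending to $0$ approach $L$.

(ii)⇒(i) is part of Theorem 2.3.

(i)⇒(iii). Let $\varphi$ be an open Nash map into $X$ from a small open ball $D$, whose center is sent to $0$. By Lemma 2.4, $\varphi^{-1}(0)$ has codimension at least two. Therefore $\varphi(D)\setminus\{0\}$ is connected. It is also a small punctured neighborhood of $0$ in $X$.

If $L$ were the union of two disjoint nonempty closed sets, the directions of the points of $\varphi(D)\setminus\{0\}$ would lie in disjoint neighborhoods of these two sets. Both neighborhoods would occur, by the density of $A^\circ$. This contradicts connectedness.

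(iii)⇒(ii). Fix $h_*\in A^\circ$. For each $h\in L$ choose a polynomial path $c$ from $c(0)=h$ to $c(1)=h_*$ such that $c((0,1])\subset A^\circ$ and $G_i'(h)c'(0)>0$ whenever $G_i(h)=0$. Such a path is obtained by $C^1$ approximation, with fixed endpoints, of a smooth one.

Put $c_{h'}(s)=c(s)+(1-s)(h'-h)$. There are an open spherical cap $O$ about $h$ and numbers $s_0\in(0,1)$ and $\epsilon>0$ such that, for $h'\in O$ and each active $i$:

- the function $s\mapsto G_i(c_{h'}(s))$ is at least $\epsilon$ on $[s_0,1]$;
- on $[0,s_0]$, either this function or its derivative is at least $\epsilon$ throughout.

Cover $L$ by finitely many such caps, and let $p\ge1$ bound the degrees of the corresponding paths.

For a small feasible point $x=\rho h'$ with $\rho>0$ and $h'\in O$, put $r=\rho^{1/p}$ and

$$\gamma_x(t)=(r+t)^p\,c_{h'}\!\Big(\frac t{r+t}\Big).$$

This arc belongs to $\mathcal P_p$, starts at $x$, and depends continuously and semialgebraically on $x$. As $x\to0$, it tends to $\gamma_0(t)=t^ph_*$.

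Write $s=t/(r+t)$ and $\lambda=(r+t)^p=\rho(1-s)^{-p}$. For suitable polynomials $R_i$,

$$\lambda^{-p_i}g_i(\gamma_x(t))=G_i(c_{h'}(s))+\lambda R_i(\lambda,c_{h'}(s)).$$

The last term is $O(\lambda)$, and on $[0,s_0]$ its derivative in $s$ is $O(\rho)$. The whole expression is nonnegative at $s=0$. By the choice of $O$, it is therefore positive for $0<\rho<\delta$ and $0<t\le\delta$, if $\delta$ is small. The inactive constraints also stay positive.

Rescale time, and let $\mathcal J$ consist of $\gamma_0$ and all these arcs, for all the caps. Evaluation at $t=0$ is open at $\gamma_x$ because the caps are open. It is open at $\gamma_0$ because every small nonzero feasible $x$ has its direction in some cap. ∎

### 5.3. 2-regularity without a constraint qualification

Let $P^\perp$ be the orthogonal projector onto $(\operatorname{Im}F'(z^*))^\perp$. Recall [6, Section 2.1] that $F$ is *2-regular* at $z^*$ if $F'(z^*)+P^\perp F''(z^*)h$ is surjective for every $h\ne0$ such that $F'(z^*)h=0$ and $P^\perp F''(z^*)[h]^2=0$.

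**Theorem 5.3.** *For every closed semialgebraic $X$ and every $x^*\in X$, there is a slack reformulation $F$ with $F(x^*,0)=0$ that is 2-regular at $(x^*,0)$ and whose projection to $X$ is open at $(x^*,0)$. In particular, $x^*$ is a local minimizer of $f$ on $X$ if and only if $(x^*,0)$ is a local minimizer of $f$ subject to $F=0$.*

*Proof.* Let $x^*=0$. If this point is isolated in $X$, take $F=x$.

Otherwise, by Lemma 2.5, (H) and induction on dimension, $X\cap B(0,1)$ is the image of a finite disjoint union $M$ of compact irreducible varieties under a regular map $\pi$. Discard the components on which $\pi\equiv0$; the image does not change. By (H), we may assume that the components of $\pi$ generate a locally monomial ideal.

Near each point $m$ of the compact set $\pi^{-1}(0)$ we can then write $\pi=(u_1/u_0)(\xi_1/\xi_0)$. Here $u_0,u_1,\xi_0$ are scalar polynomials, $\xi_1$ is a vector polynomial, $u_0(m)\xi_0(m)\ne0$, $u_1(m)=0$, and $du_1(m)\ne0$ on $M$. Let $G(y)=0$ be regular polynomial equations for $M$ near $m$. For small generic $\delta>0$ consider the system

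$$G(y)=0,\qquad u_1(y)=tu_0(y),\qquad|y-m|^2+z^2=\delta,\qquad\xi_0(y)\xi=\xi_1(y),$$

with unknowns $(y,z,\xi)$ and parameter $t$. Its solutions are bounded uniformly in $t$ and satisfy $t\xi=\pi(y)\in X$. For $t=0$ its Jacobian in the unknowns is surjective at every solution. It has solutions for all small $t$.

Finitely many of the open balls $|y-m|^2<\delta$ cover $\pi^{-1}(0)$. Take the corresponding systems together, with separate unknowns and a common $t$, and denote their vectors $\xi$ by $\xi^1,\dots,\xi^r$. Add unknowns $\beta$ and $\xi$, subject to

$$\prod_{i=1}^r(\beta-i)=0,\qquad\xi=\sum_i\ell_i(\beta)\xi^i,$$

where the $\ell_i$ are the Lagrange interpolation polynomials for $1,\dots,r$. By compactness of $M$, for every $\epsilon>0$ the points $t\xi$ with $|t|<\epsilon$ fill a neighborhood of $0$ in $X$.

Introduce monomial variables as in Lemma 3.2, so that all equations have degree at most two in the unknowns. Add one more unknown and the equation $|w|^2=\Lambda$. Here $w$ collects all unknowns, and $\Lambda$ is so large that the last unknown never vanishes. These operations preserve regularity at $t=0$. The system now has the form $R_0(w)+tR_1(w)=0$.

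Let $v_\xi$ be the block of $v$ corresponding to $\xi$, and define the polynomial map

$$F(x,t,v)=\big(x-v_\xi,\ \ t^2R_0(v/t)+t^3R_1(v/t)\big).$$

One of its equations is $|v|^2=\Lambda t^2$. Its zeros are therefore the origin and the points $(t\xi,t,tw)$ given by solutions of the system. Thus $F$ is a slack reformulation whose projection is open at the origin.

The second block of $F$ has no linear part, and its quadratic part is $Q(t,v)=t^2R_0(v/t)$. A nonzero vector $h=(x,t,v)$ with $x=v_\xi$ and $Q(t,v)=0$ has $t\ne0$. At such a vector, $\partial Q/\partial v=tR_0'(v/t)$ is surjective. Hence $F$ is 2-regular at the origin. ∎

## 6. Examples

**Example 6.1.** Consider the first three examples of [6, Section 6].

For $x_1^4\le x_2\le3x_1^4$, removing the origin disconnects every neighborhood of it in $X$. By the argument for (i)⇒(iii) in Theorem 5.2, no regular exact reformulation covers the origin.

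For the discretized isoperimetric constraint $2(x_1-x_2)^4-x_2^4\ge0$, condition (R) holds and $A_g\setminus\{0\}$ has two components. Again no such reformulation exists.

In the third example, with its nonpolynomial term omitted, $A_g$ is the wedge $\{h_1+h_2-h_3\ge0,\ -h_1+h_2+h_3\ge0\}$. A regular exact reformulation covering the origin exists.

**Example 6.2.** Let $g(x)=x_1^2+x_2^2-x_3^2$ plus any polynomial terms of higher degree. The MFCQ fails at the origin both for $g\ge0$ and for $g\le0$. By Theorem 5.2, the first constraint has a regular exact reformulation covering the origin, and the second does not.

The next example shows that the criterion is not topological. It also shows that 2-regularity cannot be replaced by regularity in Theorem 5.3.

**Example 6.3.** Let $E(x)=x_1^3+x_2^3-x_3^3$ and $X=\{x\in\mathbb R^3:|x|^8-E(x)^2\ge0\}$. Near the origin, $X$ is homeomorphic to a cone over an annulus, like the set $g\ge0$ in Example 6.2. We show that no Nash map $\varphi$ from a neighborhood of $0\in\mathbb R^N$ into $X$, with $\varphi(0)=0$, is open at $0$.

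Suppose there is one. Choose $w$ such that $\varphi(tw)=c_jt^j+\cdots$ with $c_j\ne0$. Choose $c_0\ne0$ with $E(c_0)=0$, not proportional to $c_j$. By openness there is a semialgebraic curve $u(\rho)\to0$ with $\varphi(u(\rho))=\rho c_0$. Omitting terms that vanish identically, write

$$\varphi(u(\rho)+tw)=\sum_{i\le j}(c_i+o(1))\rho^{a_i}t^i+O(t^{j+1}),\qquad c_i\ne0.$$

Here $a_0=1$, $a_j=0$, and $a_i>0$ for $i<j$.

Take an edge of the lower convex hull of the points $(i,a_i)$, and let $-a<0$ be its slope. Put $t=\theta\rho^a$ and let $\rho\to0$. Feasibility gives $E\big(\sum c_i\theta^i\big)=0$ for all $\theta$, where the sum runs over the edge. A smooth plane cubic admits no nonconstant rational parametrization, so the vectors $c_i$ on the edge are proportional. Passing along the edges shows that $c_0$ and $c_j$ are proportional, a contradiction.

**Example 6.4.** Corollary 5.1 fails for $C^\infty$ constraints. The constraints $x_2\pm e^{-1/x_1^2}\sin(\pi/x_1)\ge0$ satisfy the MFCQ everywhere, and their feasible set has corners at the points $(1/j,0)$.

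Suppose a $C^\infty$ map $\varphi$ from a manifold into this set is open at a point over the origin. Its derivative vanishes at every preimage of a corner. Hence all $1/j$ with $j$ large are critical values of $\varphi_1$ on one compact ball. These numbers form a set of box dimension $1/2$. By Yomdin's theorem [17], the critical values of a $C^\infty$ function on a compact ball have box dimension zero, a contradiction.

## 7. Comparison with other work and concluding remarks

The p-regularity theory [2, 6, 16] starts from a given system and assumes its higher-order regularity. Theorem 5.3 shows that for polynomial constraints this assumption can always be met at a given point, with $p=2$ and along all relevant directions, after a change of slack equations. Theorem 2.3 determines when full regularity is possible. Sequences of directions $(h_1,\dots,h_p)$ were used for high-order approximations by Ledzewicz and Schättler [13]. Definition 2.2 requires, in addition, stability with respect to the initial point.

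The closest work on reformulations is that of Levin, Kileel and Boumal [14]. They identify openness as the property that excludes new local minimizers, and they consider the problem of constructing such parametrizations for a given set. Their construction by fiber products needs the lifted set to be a manifold. The same restriction applies when squared slacks [9] or the Burer–Monteiro factorization [7] are used to obtain a regular problem. Theorem 2.3 settles the existence question for polynomial reformulations of semialgebraic sets with dense interior.

Surjective parametrizations of semialgebraic sets have been studied extensively, by resolution of singularities [4, 8, 12] and as Nash or polynomial images [10, 11]. These results do not provide open maps, and blowings-up are in general not open.

Several ingredients of our proofs have precedents. The substitution $v=\tau w$ is related to algebraic blowing down [1]. Lemma 2.6 is a semialgebraic relative of Michael's theorem on compact-valued selections [15]. Newton iteration and degree reduction by monomial variables are standard. Lemma 3.3 combines them so that the exponent $e$ is fixed before the resolution is chosen, and the remaining error is absorbed by moving along interior arcs.

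The results have limitations. We give no bound on the number of slack variables or on their degrees, and the reformulated feasible set need not be compact. Corollary 4.1 gives no bound on $q$. The reformulation in Theorem 5.3 is guaranteed to be open only at the chosen point, and we do not claim that the 2-factor optimality conditions for it are sufficient for optimality. Finally, the characterization does not cover feasible sets with empty interior.
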